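# Minimax estimation of integrated covariances under unequal liquidity, microstructure noise and jumps of infinite variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two processes with jumps of activity index $\beta\in[1,2)$ are observed at independent Poisson times with intensities $m\ge n$, with noise of size $\tau\in[0,1]$. We determine, up to logarithmic factors, the minimax rate for their integrated covariance over processes with independent increments and bounded characteristics. Without jumps the rate depends only on the less liquid asset. With jumps of infinite variation it depends on both, and refresh time sampling can lose a power of the sample size. For comparable intensities, the jump-free rate survives up to $\beta=1$ under fixed noise and up to $\beta=6/5$ without noise. Greater liquidity of one asset raises these limits to $3/2$, but never further. The rate is attained by a reweighted, two-scale version of the pre-averaged truncated Hayashi–Yoshida estimator, which is asymptotically normal below the critical index.

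*Keywords:* Co-jumps; Hayashi–Yoshida estimator; Integrated covariance; Microstructure noise; Minimax rate; Nonsynchronous observations; Refresh times.

## 1 Introduction

Asset prices move together both through diffusive fluctuations and through simultaneous jumps, and the two sources have different consequences for hedging and forecasting. For semimartingales $Z^1,Z^2$ on $[0,1]$, they are the two terms in
$$[Z^1,Z^2]_1=C+\sum_{s\le1}\Delta Z^1_s\Delta Z^2_s,\qquad C=\langle Z^{1,c},Z^{2,c}\rangle_1 .$$
We study estimation of the integrated covariance $C$.

Transaction data are nonsynchronous and noisy. Hayashi and Yoshida [10] treated the first difficulty, and [1, 2, 6, 7] treated both for continuous processes. Nonsynchronous observations with jumps were studied by Mancini and Gobbi [19] and by Bibinger and Vetter [3]. Koike [15] handled all three features with the pre-averaged truncated Hayashi–Yoshida estimator. That estimator first thins both records by refresh time sampling, which discards most ticks of a much more liquid asset. Its central limit theorem [15, Theorem 3.6] requires jump activity $\beta<1$.

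We ask whether these two aspects of the estimator are related. *Can the discarded ticks be used to pass the finite variation barrier, and if so, how far?*

The closest minimax results concern equidistant data. Jacod and Reiß [13] found the rate $n^{-1/2}\vee(n\log n)^{-(2-\beta)/2}$ for the variance of a Lévy process. Papagiannouli [20] obtained the same rate for covariances, with $\beta$ measuring co-jump activity; see Mancini [18] for truncated realized covariance. For one noisy asset, the exponent $(2-\beta)/4$ appears in Bull [4]. Jacod and Todorov [14] pass $\beta=1$ by assuming stable-like jumps, which we do not assume. Liu [17] recently showed that time variation of the jump compensator affects the rates for leverage and volatility of volatility.

Let the assets have sampling intensities $m\ge n$ and noise level $\tau$. Put
$$h=\frac1n\vee\frac{\tau}{\sqrt n},\qquad y=\tau\wedge\frac{\tau^{1/2}}{m^{1/4}},\qquad x=h\vee y\vee(m^2n)^{-1/(6-\beta)}.\tag{1.1}$$
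We prove that the minimax rate for $C$ is, up to logarithmic factors,
$$h^{1/2}\vee x^{2-\beta}.\tag{1.2}$$
Here $h^{1/2}$ is the jump-free rate. Each of the three scales in $x$ determines the rate in some region of the parameters.

Several ingredients have earlier sources. Detecting jumps of a liquid asset on a finer scale is the idea of mixed-scale jump regressions [16]. Our weights are those of Horvitz and Thompson [11], arranged in levels as in [8]. One lower bound adapts the idea in [13] of imitating Gaussian variance by small jumps. The other uses the integration by parts behind the van Trees inequality [9].

Section 2 fixes the model and recalls the continuous case. Section 3 gives the estimator and the main theorems, and Section 4 draws their consequences. The proofs are in the Appendix.

## 2 A brief review of the continuous case

Fix $\beta\in[1,2)$, $A\ge3$ and $\mu_0\ge1$. We work under two conditions.

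**[K$_\beta$]** $Z=(Z^1,Z^2)=X+L$, where $X_t=Z_0+\int_0^tb_s\,ds+\int_0^tc_s^{1/2}dW_s$. The process $L$ is a purely discontinuous martingale, independent of the Brownian motion $W$, with jump compensator $F_t(dz)\,dt$. The characteristics are deterministic and measurable, $F_t$ is carried by $\{|z|\le1\}$, and
$$|b_t|\le A,\qquad \operatorname{tr}c_t\le A,\qquad \int|z|^\beta F_t(dz)\le A .$$

**[S]** The times $(S^i)$ and $(T^j)$ form Poisson processes on $[0,1]$ with intensities $m$ and $n$, where $n\le m\le n^{\mu_0}$. We observe these times and
$$Z^1_{S^i}+\tau\epsilon^1_i,\qquad Z^2_{T^j}+\tau\epsilon^2_j,\qquad 0\le\tau\le1.$$
The errors are standard normal. The errors, the two sampling processes and $Z$ are mutually independent.

Let $\mathcal S_\beta$ be the class defined by [K$_\beta$]. The target is $C=\int_0^1c^{12}_t\,dt$. We let $n\to\infty$, allow $m$ and $\tau$ to depend on $n$, and treat $m,n,\tau,\beta$ as known. No regularity in time is imposed. As our bounds are uniform, conditioning extends them to random characteristics independent of the driving noises.

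We write $a\lesssim b$ for an inequality up to a constant. We write $a\lessapprox b$, or $a=\tilde O(b)$, if $|a|\le b\log^\kappa n$ for some constant $\kappa$ and all large $n$. Likewise, $Y_n=\tilde O_p(a_n)$ means that $P(|Y_n|>a_n\log^\kappa n)\to0$ for some $\kappa$. All such statements are uniform over $\mathcal S_\beta$, $m$ and $\tau$.

Each asset is pre-averaged on its own scale. Set
$$k_1=1\vee\lceil\tau\sqrt m\rceil,\qquad k_2=1\vee\lceil\tau\sqrt n\rceil,\qquad h_1=m^{-1}\vee\tau m^{-1/2}.$$
Divide the observations of asset $l$ into consecutive blocks of size $k_l$, dropping an incomplete last block. Let $U_i$ and $V_j$ be the differences of successive block means for assets 1 and 2. Then
$$U_i=\int\phi_i\,dZ^1+\varepsilon_i,\qquad V_j=\int\psi_j\,dZ^2+\varepsilon'_j,$$
with nonnegative step functions satisfying $\sum_i\phi_i\le1$ and $\sum_j\psi_j\le1$. The errors have variances at most $2y^2\le2h_1$ and $2h$, respectively.

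The *windows* $I_i=\{\phi_i>0\}$ and $J_j=\{\psi_j>0\}$ are intervals. Windows of one asset whose indices differ by at least two are disjoint and have independent errors. Put $K^{ij}=1_{\{I_i\cap J_j\ne\emptyset\}}$. Write $U_i=U_i^c+U_i^d$, where $U_i^d=\int\phi_i\,dL^1$, and similarly for $V_j$.

In the absence of jumps one would use the pre-averaged Hayashi–Yoshida statistic
$$PHY=\sum_{i,j}U_i^cV_j^cK^{ij}.$$
Let $s_n^2$ be its variance given the sampling times. The following is a variant of known results [6, 7].

**Proposition 2.1.** *We have $PHY-C=\tilde O_p(h^{1/2})$. If $c_t\succeq c_0\mathrm{Id}$ for a fixed $c_0>0$, then $h\lesssim s_n^2\lessapprox h$ with probability tending to one, and $(PHY-C)/s_n\to^dN(0,1)$.*

## 3 Main results

### 3.1 Upper bound

We aim to remove the jumps of asset 1 that exceed $x$. When $x$ is smaller than a typical return, such jumps can be recognized only in unusually short sampling intervals. These intervals form a random sample of time, so the jumps found there can be weighted to represent those that were missed.

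Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $f_r(u)=u\chi(u/r)$ and
$$\Lambda=\log^2n,\qquad r_p=2^p\Lambda x,\qquad d_p=xr_p,\qquad \bar p=\min\{p\ge0:d_p\ge\Lambda h_1\}.$$
For $p<\bar p$ define
$$g_p=f_{r_p}-f_{r_{p+1}},\qquad \pi_p=1-(1+md_p)\exp(-md_p),\qquad w_p^i=\pi_p^{-1}1_{\{|I_i|\le d_p\}}.$$
At the last level set $g_{\bar p}=f_{r_{\bar p}}$ and $\pi_{\bar p}=w^i_{\bar p}=1$. Thus $\sum_pg_p=f_{r_0}$.

Let $R_0=1$ if $\bar p=0$, and $R_0=1\wedge(hx^{-\beta})^{1/(2-\beta)}$ otherwise. For a fixed $\eta\in[0,1/4]$, the threshold for asset 2 is
$$R=1\wedge\Lambda\big(h^{1/2}\vee n^{-\eta}R_0\big).$$

**Definition 3.1** (Reweighted pre-averaged truncated Hayashi–Yoshida estimator).
$$\widehat C=\sum_{i,j}\Big(\sum_{p=0}^{\bar p}w_p^i\,g_p(U_i)\Big)f_R(V_j)K^{ij}.$$

**Theorem 3.1.** *Under* [K$_\beta$] *and* [S],
$$\widehat C-PHY=\tilde O_p\big(n^{2\eta}x^{2-\beta}+n^{-\eta(1-\beta/2)}h^{1/2}\big).$$

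Appendix A proves this theorem and Proposition 2.1. Together they give the next result.

**Theorem 3.2** (Rate and asymptotic normality). *Assume* [K$_\beta$] *and* [S].

(a) *With $\eta=0$, we have $\widehat C-C=\tilde O_p(h^{1/2}\vee x^{2-\beta})$.*

(b) *If $\eta>0$ and $x^{2-\beta}\le n^{-3\eta}h^{1/2}$, then $\widehat C-PHY=o_p(h^{1/2})$. If also $c_t\succeq c_0\mathrm{Id}$ for a fixed $c_0>0$, then $(\widehat C-C)/s_n\to^dN(0,1)$.*

### 3.2 Lower bound

**Theorem 3.3** (Optimality). *Under* [S] *there is a constant $\kappa$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde C}\ \sup_{Z\in\mathcal S_\beta}P\Big(|\widetilde C-C|\ge\frac{h^{1/2}\vee x^{2-\beta}}{\log^\kappa n}\Big)\ge\frac12,$$
*where the infimum is over all estimators.*

The proof is in Appendix B. The three scales in (1.1) have the following interpretations.

- **Noise.** Jumps well below $y$ are hidden in both records.
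- **Nonsynchronicity.** There may be $\xi^{-\beta}$ jumps of size $\xi$. A fraction $(m\xi^2)^2$ fall in gaps of asset 1 short enough to reveal them. Each has squared signal-to-noise ratio $n\xi^2$ in asset 2. The total information is therefore $m^2n\xi^{6-\beta}$.
- **The unknown compensator.** Removing jumps above $\xi$ leaves a time-varying drift of size $\xi^{1-\beta}$. At the resolution of asset 2 this costs $h\xi^{1-\beta}$, which exceeds the remaining bias $\xi^{2-\beta}$ once $\xi<h$.

## 4 Some related topics for statistical application

### 4.1 The critical jump activity

Take $m\asymp n^\mu$ with $\mu\ge1$. Let $\beta^*$ be the largest index for which (1.2) has the jump-free order $h^{1/2}$.

| Noise | Minimax rate, up to logarithms | $\beta^*$ |
|---|---|---|
| $\tau\asymp1$ | $n^{-1/4}\vee(m\wedge n^2)^{-(2-\beta)/4}$ | $\min\{2-1/\mu,\ 3/2\}$ |
| $\tau=0$ | $n^{-1/2}\vee(m^2n)^{-(2-\beta)/(6-\beta)}\vee n^{-(2-\beta)}$ | $\min\{(8\mu-2)/(4\mu+1),\ 3/2\}$ |

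Theorem 3.2(b) applies, with small $\eta$, whenever $\beta<\beta^*$.

For fixed noise and $\mu=1$, the boundary $\beta=1$ in [15] cannot be improved uniformly by any estimator. It can be improved for every $\mu>1$.

For $\tau=0$ and $\mu=1$, the rate is $n^{-1/2}\vee n^{-3(2-\beta)/(6-\beta)}$ and $\beta^*=6/5$. For every $\beta\in(1,2)$ this is polynomially faster than the optimal rate for synchronous equidistant data [13, 20]. With $\tau=n^{-\alpha}$, the critical index moves from $1$ to $6/5$ along $\beta^*=2-1/(2\alpha)$, for $1/2\le\alpha\le5/8$.

### 4.2 The cost of refresh time sampling

The scheme in [15] retains the first tick of each asset after each refresh time.

**Proposition 4.1.** *Suppose $\tau\ge n^{-1/2}$. For estimators depending only on the sampling times and the retained prices, Theorem 3.3 holds with $h^{1-\beta/2}$ in place of (1.2).*

For example, take fixed noise, $m=n^{3/2}$ and $\beta=5/4$. No estimator based on the retained prices improves polynomially on $n^{-3/16}$. In contrast, $\widehat C$ is asymptotically normal at rate $n^{-1/4}$, up to logarithms.

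### 4.3 Scope of the results

All lower bounds except $h^{2-\beta}$ use Lévy processes. Hence (1.2) is also minimax over the Lévy subclass if $\beta\le3/2$ or $m\le n^{3/2}$, since that term is then dominated by the others.

The lower bounds extend to any larger model. The upper bound does not cover the leverage, endogenous noise or endogenous sampling allowed in [15]. We have not determined the optimal powers of $\log n$.

# Appendix

## A Proofs of Proposition 2.1 and Theorem 3.1

Put $\bar h=\Lambda h$, $\bar h_1=\Lambda h_1$ and $\ell_p=d_p\wedge\bar h_1$. We have $\bar p\ge1$ exactly when $x^2<h_1$. Since $y^2=h_1$ for $\tau\ge m^{-1/2}$,
$$\bar p\ge1\quad\Longrightarrow\quad k_1=k_2=1,\quad x^2<h_1=1/m\le h=1/n,\quad md_{\bar p}<2\Lambda.\tag{A.1}$$
In that case
$$\pi_p^{-1}\lessapprox(mxr_p)^{-2}\qquad(0\le p\le\bar p).\tag{A.2}$$
Also $m^{-3/4}\le x\le n^{-1/4}$. Consequently, for large $n$,
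$$\bar p\lesssim\log n,\qquad y^2\le\ell_p,\qquad\Lambda\ell_p\le r_p^2\le1,\qquad\Lambda\bar h\le R^2\le1,\qquad \ell_p/\pi_p\lessapprox1.$$

Let $N_l(H)$ count the observation times of asset $l$ in $H$.

**Lemma A.1.** *With probability tending to one, the following hold.*

(a) *$|I_i|\le\bar h_1$ and $|J_j|\le\bar h$ for all $i,j$. There are at most $2/h$ windows $J_j$, and $\sum_i\phi_i=\sum_j\psi_j=1$ on $[\bar h,1-\bar h]$.*

(b) *For every interval $H$, $N_1(H)\lessapprox1+m|H|$ and $N_2(H)\lessapprox1+n|H|$. In particular, an interval of length $\tilde O(h)$ meets $\tilde O(1)$ windows $J_j$.*

(c) *For all $p$,*
$$\max_j\sum_iK^{ij}w_p^i\ell_p\lessapprox h+\ell_p/\pi_p,\qquad\sum_{i,j}K^{ij}w_p^i\ell_p\lessapprox1.$$

*Proof.* With probability tending to one, asset 1 has at most $2m$ observations, all its gaps are $O(\log n/m)$, and each cell of the grid of mesh $1/m$ contains at most $\Lambda$ points. The same holds for asset 2 with $n$ in place of $m$. This gives (a), (b), and (c) for $p=\bar p$.

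For $p<\bar p$ the windows are gaps of the Poisson process. Extend that process to $\mathbb R_+$. Its gaps are independent, and each is at most $d_p$ with probability at most $md_p$. By Chernoff's inequality and a union bound, every run of $k$ gaps among the first $2m$ contains at most $2kmd_p+\Lambda$ such gaps. Apply this with $k\lessapprox mh$ and with $k\le2m$, multiply by $d_p/\pi_p$, and use (A.2) and (b). ∎

Unless stated otherwise, expectations in this appendix are conditional on sampling times satisfying Lemma A.1.

**Proof of Proposition 2.1.** Write $PHY=\sum_j\widetilde U_jV_j^c$, where $\widetilde U_j=\sum_iK^{ij}U_i^c$. The latter sum telescopes, so $\widetilde U_j$ and $V_j^c$ are Gaussian with means and variances $O(\bar h)$. Hence
$$E[PHY]=\sum_{i,j}\int\phi_i\psi_jc^{12}\,dt+\tilde O(h)=C+\tilde O(h).\tag{A.3}$$
By Lemma A.1(b), the summands have a dependency graph of degree $\tilde O(1)$. Thus $s_n^2\lessapprox h$.

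Suppose $c_t\succeq c_0\mathrm{Id}$. Split off from $X$ an independent Brownian motion with covariance $c_0\mathrm{Id}$. The part of $PHY$ that is bilinear in this motion gives
$$s_n^2\ge c_0^2\iint\Big(\sum_{i,j}K^{ij}\phi_i(s)\psi_j(t)\Big)^2ds\,dt\ge c_0^2\sum_j{}'\,|J_j|\int\psi_j^2\ge c_0^2\sum_j{}'\Big(\int\psi_j\Big)^2\gtrsim h,$$
where $\sum'$ runs over windows contained in $[\bar h,1-\bar h]$.

By [5, Theorem 2.7], a centered sum of unit variance with a dependency graph of degree $D\ge1$ has Kolmogorov distance from $N(0,1)$ at most a constant times $D^{10}$, times the number of terms, times their largest third absolute moment. Here that bound is $\tilde O(h^{1/2})$. ∎

Let $\mathcal G(r)$ consist of the $C^2$ functions with $g(u)=g'(0)u$ on $[-r,r]$ and $\|g^{(k)}\|_\infty\lesssim r^{1-k}$ for $k=0,1,2$. Then $g_p\in\mathcal G(r_p)$ and $f_R\in\mathcal G(R)$.

In the next two lemmas we fix $p$ and write $(g,r,\ell,f)$ for $(g_p,r_p,\ell_p,f_R)$. We consider only indices $i$ with $w_p^i\ne0$, so that $|I_i|\le\ell$. Put
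$$D_i=g(U_i)-g'(0)U_i^c .$$

**Lemma A.2.** *We have $ED_i^2\lesssim\ell r^{2-\beta}$ and $|ED_i|\lesssim\ell r^{1-\beta}$. Moreover,*
$$\Big|E[g(U_i)f(V_j)]-\int_0^1\Gamma_t(0,0)\,dt\Big|\lesssim\ell\big\{\ell r^{-\beta}+\bar hR^{-\beta}+\bar h(rR)^{1-\beta}\big\},$$
*where, with $\phi=\phi_i(t)$ and $\psi=\psi_j(t)$,*
$$\Gamma_t(u,v)=\phi\psi c_t^{12}g'(u)f'(v)+\int\{g(u+\phi z_1)-g(u)\}\{f(v+\psi z_2)-f(v)\}F_t(dz).$$

*Proof.* Drop the indices. We have $|EU|+EU^2\lesssim\ell$. The Burkholder–Davis–Gundy inequality and subadditivity of $t\mapsto t^{\beta/2}$ give $E|U^d|^\beta\lesssim\ell$. Since $r^2/\ell\ge\Lambda$, the Gaussian probability $P(|U^c|>r/4)$ is smaller than every power of $n$. It follows that
$$P(|U|>r/2)\lesssim\ell r^{-\beta},\qquad E\big[|U|1_{\{|U|>r\}}\big]\lesssim\ell r^{1-\beta}.\tag{A.4}$$
The bound on $ED^2$ follows from
$$|D|\lesssim r\wedge|U^d|+|U^c|1_{\{|U^c|>r\}}.\tag{A.5}$$
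As $ED=E[g(U)-g'(0)U]$, (A.4) gives $|ED|+|Eg(U)|\lesssim\ell r^{1-\beta}$. The same estimates hold for $V$ with $(f,R,\bar h)$. The product $Eg(U)\,Ef(V)$ therefore accounts for the last error term.

For the covariance we use an identity of the type in [12]. In the filtration of $Z$,
$$E[g(U)\mid\mathcal F_t]=g_t\Big(\int_0^t\phi\,dZ^1\Big),\qquad g_t(u)=Eg\Big(u+\int_t^1\phi\,dZ^1+\varepsilon\Big),$$
and similarly for $f(V)$. The errors of the two assets are independent, so $\operatorname{Cov}(g(U),f(V))$ is the expected predictable covariation of these martingales. Itô's formula gives
$$\operatorname{Cov}(g(U),f(V))=\int_{I\cap J}E\,\Gamma_t(U^{[t]},V^{[t]})\,dt.$$
Here the parts of $U$ and $V$ after time $t$ are replaced by mutually independent copies. In particular, $U^{[t]}$ has the law of $U$ and $V^{[t]}$ has the law of $V$.

Everywhere $|\Gamma_t|\lesssim1$. On the rectangle $Q=\{|u|\le r/2,\ |v|\le R/2\}$, the first term of $\Gamma_t$ is constant. There, derivatives in $u$ involve only $|z|>r/2$, and derivatives in $v$ involve only $|z|>R/2$. Thus, on $Q$,
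$$|\partial_u\Gamma_t|\lesssim r^{1-\beta},\qquad|\partial_v\Gamma_t|\lesssim R^{1-\beta},$$
$$|\partial_u^2\Gamma_t|\lesssim r^{-\beta},\qquad|\partial_v^2\Gamma_t|\lesssim R^{-\beta},\qquad|\partial_u\partial_v\Gamma_t|\lesssim(rR)^{-\beta/2}.$$
Use Taylor's formula on $Q$. Outside $Q$, use $r^{1-\beta}|u|\le1+r^{-\beta}u^2$ and its analogue for $v$. The difference between $\Gamma_t(u,v)$ and its first-order Taylor polynomial at zero is then at most a constant times
$$r^{-\beta}u^2+R^{-\beta}v^2+1_{Q^c}(u,v).$$
The expected linear terms are $O(\ell r^{1-\beta}+\bar hR^{1-\beta})$. With (A.4) we obtain
$$|E\Gamma_t(U^{[t]},V^{[t]})-\Gamma_t(0,0)|\lesssim\ell r^{-\beta}+\bar hR^{-\beta}.$$
Integration over $I\cap J$ finishes the proof. ∎

**Lemma A.3.** *Let $P_{p,j}=\sum_iK^{ij}w_p^iD_i$. Then*
$$\sum_jE\big[P_{p,j}^2f(V_j)^2\big]\lessapprox\pi_p^{-1}\big(hr^{2-\beta}+r^2R^{2-\beta}\big)+h^2r^{2-2\beta}.$$

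*Proof.* Since $Ef(V_j)^2\lesssim\bar h$, Lemmas A.1(c) and A.2 give
$$\sum_j(EP_{p,j})^2Ef(V_j)^2\lessapprox hr^{2-2\beta}(h+\ell/\pi_p).$$
This is within the asserted bound because $\ell\le r^\beta$.

For the centered part, fix $j$ and treat even and odd $i$ separately. Put
$$V=V_j,\qquad\zeta_i=K^{ij}w_p^i(D_i-ED_i),\qquad v_i=\int_{I_i}\psi_j\,dZ^2.$$
The pairs $(\zeta_i,v_i)$ are independent of one another and of $V-\sum_iv_i$.

Let $i\ne i'$. Since the $\zeta_i$ are centered, $E[\zeta_i\zeta_{i'}f^2(V)]$ is unchanged when $f^2(V)$ is replaced by
$$f^2(V)-f^2(V-v_i)-f^2(V-v_{i'})+f^2(V-v_i-v_{i'}).$$
This expression is $O(|v_iv_{i'}|)$ because $\|(f^2)''\|_\infty\lesssim1$. By the Schwarz inequality, the off-diagonal terms sum to at most a constant times
$$\Big(\sum_iE|\zeta_iv_i|\Big)^2\lesssim\bar h\sum_iE\zeta_i^2.$$

For the diagonal terms, use
$$f(V)^2\lesssim(V-v_i)^2+(v_i^c)^2+(R\wedge|v_i^d|)^2,$$
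where $v_i^c$ and $v_i^d$ are the contributions of $X$ and $L$. The variable $V-v_i$ is independent of $\zeta_i$, and $v_i^c$ is independent of $U_i^d$. Also $E(R\wedge|v_i^d|)^2\lesssim\ell R^{2-\beta}$. Together with (A.5), these facts give
$$E\Big[\Big(\sum_i\zeta_i\Big)^2f(V)^2\Big]\lesssim\sum_iK^{ij}(w_p^i)^2\ell\big(\bar hr^{2-\beta}+r^2R^{2-\beta}\big).$$
Sum over $j$, using $(w_p^i)^2=w_p^i/\pi_p$ and Lemma A.1(c). ∎

**Lemma A.4.** *We have $R\le\Lambda n^{-\eta}$ and*
$$hR^{-\beta}+h(xR)^{1-\beta}\lesssim n^{2\eta}x^{2-\beta},\qquad\max_p\pi_p^{-1}\big(hr_p^{2-\beta}+r_p^2R^{2-\beta}\big)\lessapprox x^{4-2\beta}.$$

*Proof.* The first claim follows from $h^{1/2}\le n^{-1/4}$.

If $R_0<1$, then $h=x^\beta R_0^{2-\beta}$, and $x\le R_0$ by (A.1). Hence $h\le R_0^2$ and
$$hR_0^{-\beta}=x^\beta R_0^{2-2\beta}\le x^{2-\beta},\qquad h(xR_0)^{1-\beta}=xR_0^{3-2\beta}\le xR_0^{1-\beta}\le x^{2-\beta}.$$
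If $R_0=1$, the same bounds follow from $h\le x$. In both cases $n^{-\eta}R_0\le R\le\Lambda R_0$, which proves the second claim.

If $\bar p=0$, the last expression in the lemma is $\tilde O(hx^{2-\beta}+x^2)$, and $h\le x\le x^{2-\beta}$ gives the claim. If $\bar p\ge1$, use (A.2) and $R^{2-\beta}\lessapprox hx^{-\beta}$. Up to logarithms, the expression is at most
$$\frac{h}{m^2x^{2+\beta}}=\frac{x^{4-2\beta}}{m^2nx^{6-\beta}}\le x^{4-2\beta}.\qquad∎$$

**Proof of Theorem 3.1.** *(a) Variance.* Decompose
$$\widehat C-PHY=\sum_j\Big\{\sum_pP_{p,j}f_R(V_j)+\widetilde U_j\big(f_R(V_j)-V_j^c\big)\Big\}.$$
The $j$th summand uses only increments and errors within distance $\bar h_1$ of $J_j$. The dependency graph therefore has degree $\tilde O(1)$. Apply (A.5) to $V_j$ and use the independence of $\widetilde U_j$ and $V_j^d$. The last term in braces then has second moment $\tilde O(h^2R^{2-\beta})$. Lemmas A.3 and A.4, with $h\le x$, yield
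$$\operatorname{Var}(\widehat C-PHY)\lessapprox x^{4-2\beta}+n^{-\eta(2-\beta)}h.\tag{A.6}$$

*(b) Mean.* We have $\ell_pr_p^{-\beta}\le xr_p^{1-\beta}\le x^{2-\beta}$. Sum the expansion in Lemma A.2, using Lemma A.1(c), Lemma A.4 and (A.3). This gives
$$E[\widehat C-PHY]=B+\tilde O(n^{2\eta}x^{2-\beta}),$$
where
$$B=\sum_{p,i,j}w_p^i\int_0^1\!\!\int g_p(\phi_i(t)z_1)f_R(\psi_j(t)z_2)F_t(dz)\,dt.$$
It remains to prove $B=\tilde O_p(x^{2-\beta})$. We use
$$\sum_j|f_R(\psi_j(t)z_2)|\le|z|,\qquad\int(r\wedge|z|)|z|F_t(dz)\le Ar^{2-\beta}.\tag{A.7}$$
If $\bar p=0$, each $t$ lies in at most two windows $I_i$, so $|B|\lesssim r_0^{2-\beta}\lessapprox x^{2-\beta}$.

*(c) The weights.* Suppose $\bar p\ge1$, so that $\phi_i=1_{I_i}$. Then $B=\sum_p\int w_p\gamma_p\,dt$, where
$$w_p(t)=\sum_iw_p^i1_{I_i}(t),\qquad\gamma_p(t)=\sum_j\int g_p(z_1)f_R(\psi_j(t)z_2)F_t(dz).$$
By (A.7) and $\sum_pg_p=f_{r_0}$, we have $|\gamma_p|\lesssim r_p^{2-\beta}$ and $|\sum_p\gamma_p|\lesssim r_0^{2-\beta}$. Also $w_{\bar p}=1$ outside a set of length $2\bar h$.

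For $p<\bar p$, we now condition only on $(T^j)$, which fixes $\gamma_p$. The Poisson gap covering a fixed point is the sum of two independent exponential variables. Thus $Ew_p(t)=1$ on $[d_p,1-d_p]$, and $Ew_p(t)\le1$ elsewhere. Moreover, $Ew_p(t)^2\le1/\pi_p$, and $w_p(t)$ and $w_p(t')$ are independent when $|t-t'|>2d_p$. Therefore
$$E\Big(\int(w_p-1)\gamma_p\,dt\Big)^2\lesssim\frac{r_p^{4-2\beta}d_p}{\pi_p}\lessapprox\frac{hr_p^{2-\beta}}{\pi_p}\lessapprox x^{4-2\beta}.$$
Summing over the $O(\log n)$ levels proves the bound on $B$. Chebyshev's inequality and (A.6) complete the proof. ∎

## B Proofs of Theorem 3.3 and Proposition 4.1

We construct pairs of models, or mixtures of models, with separated values of $C$ and with observation laws whose total variation distance $d_{TV}$ tends to zero. The sampling times have the same law in every model. It therefore suffices to bound the conditional distance on an event of probability tending to one. We may also replace $\tau$ by zero, since the statistician can add noise.

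Take $Z_0=0$ and fix the sampling times. Let $\Sigma$ be the covariance matrix of all observed prices when $Z$ is a standard planar Brownian motion. Multiplying the data by $\Sigma^{-1/2}$ gives
$$Y=\int e_1\,dZ^1+\int e_2\,dZ^2+\text{Gaussian error}.$$
Here $e_l(t)=\Sigma^{-1/2}\iota_l(t)$, and $\iota_l(t)$ is the indicator vector of the observations of asset $l$ at times $\ge t$. The $e_l$ are step functions with $\int e_l\otimes e_l\,dt\preceq\mathrm{Id}$. Hence, for tensor-valued $v$ and the Hilbert–Schmidt norm,
$$\Big\|\int v\otimes e_l\,dt\Big\|^2\le\int\|v\|^2dt.\tag{B.1}$$

Below, $\varphi$ is any smooth function with bounded derivatives and $|\varphi|\le1$. Such functions determine $d_{TV}$. If $G$ is Gaussian with covariance at least $\mathrm{Id}/2$, integration by parts and orthogonality of Hermite polynomials give
$$|E\langle T,\nabla^k\varphi(G)\rangle|\le(2^kk!)^{1/2}\|T\|\tag{B.2}$$
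for every deterministic $k$-tensor $T$.

Let $\Pi_j$ denote averaging over the dyadic intervals of length $2^{-j}$.

**Lemma B.1.** *With probability tending to one:*

(a) *if $\tau>0$, then $\sup_t|e_l(t)|\lessapprox1/y$ for $l=1,2$;*

(b) *if $\tau=0$ or $\tau\ge n^{-1/2}$, then $\int|e_2|^4\lessapprox h^{-2}$ and $\int|e_2-\Pi_je_2|^2\lessapprox2^{-j}h^{-2}$ for all $j\ge0$.*

*Proof.* Suppose $\tau>0$. Write a unit step at $t$ as a linear ramp on $[t,t+\ell]$ plus a remainder. The ramp has squared Cameron–Martin norm at most $1/\ell$. The remainder is bounded by one and vanishes outside that interval. The Schwarz inequality gives
$$|e_l(t)|^2\le\ell^{-1}+\tau^{-2}N_l([t,t+\ell]).\tag{B.3}$$
Taking $\ell=y^2$ and using Lemma A.1(b) proves (a).

If $\tau\ge n^{-1/2}$, taking $\ell=h$ gives $|e_2|^2\lessapprox1/h$. Since $\Sigma\succeq\tau^2\mathrm{Id}$, we also have $|e_2(t)-e_2(t')|^2\le\tau^{-2}N_2([t,t'])$. Thus
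$$\int|e_2-\Pi_je_2|^2\le2^{-j}\tau^{-2}N_2([0,1])\lesssim2^{-j}h^{-2}.$$

If $\tau=0$, then $e_l$ is constant on each gap $J$ of asset $l$, including the gap starting at zero, with $|e_l|^2=1/|J|$. It vanishes after the last observation. Both $\int|e_2|^4$ and $2^j\int|e_2-\Pi_je_2|^2$ are therefore $O(\sum_J|J|^{-1})$. For the second quantity, note that at most two dyadic intervals meet $J$ without being contained in it. With probability tending to one, there are at most $2n$ gaps and all exceed $n^{-3}$. Since $E[|J|^{-1};|J|>n^{-3}]\lesssim n\log n$, Markov's inequality proves (b). ∎

**Lemma B.2.** *Let $n^{-2}\le\xi\le1/2$, and put $E_l=\{t:|e_l(t)|>1/(4\xi)\}$. There are Lévy processes $Z^\pm\in\mathcal S_\beta$, not depending on the sampling times, with $C=\pm a$ and $\xi^{2-\beta}\lessapprox a$, such that*
$$d_{TV}\lesssim\Big\{\xi^{2-\beta}\Big(\int_{E_1}|e_2|^2+\int_{E_2}|e_1|^2\Big)\Big\}^{1/2}+o(1).$$

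*Proof.* Let $q=\lceil\log^2n\rceil$. Define a symmetric signed measure by
$$\nu(\{j/q\})=(-1)^{j+1}\binom{2q}{q+j}\binom{2q}{q}^{-1}\frac{q^2}{j^2},\qquad0<|j|\le q.$$
Its total variation is at most $4q^2$. A central difference of order $2q$ annihilates polynomials of lower degree, so
$$\int z^2d\nu=1,\qquad\int z^kd\nu=0\quad(3\le k\le2q+1).\tag{B.4}$$

Put $\lambda=\xi^{-\beta}q^{-3}$ and $a=\lambda\xi^2$. Let $\Xi,\Xi'$ be independent symmetric Lévy processes with Gaussian variances $a$ and $0$. Their Lévy measures are the images of $\lambda\nu^-$ and $\lambda\nu^+$, respectively, under $z\mapsto\xi z$. They have the same variance per unit time, at most $\xi^{2-\beta}$ for large $n$. With an independent standard planar Brownian motion $W$, set
$$Z^\pm=W+\big(\Xi+\Xi',\ \pm(\Xi-\Xi')\big).$$
These processes belong to $\mathcal S_\beta$ for large $n$ and have $C=\pm a$. The data are
$$Y^\pm=G+\int(e_1\pm e_2)\,d\Xi+\int(e_1\mp e_2)\,d\Xi',$$
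with $G$ standard Gaussian. We switch the sign on three disjoint sets of times in turn. The contributions of these sets are independent.

On $E_1$, switching shifts the conditional mean of $Y$ by $2\int_{E_1}e_2\,d(\Xi-\Xi')$, up to sign. By (B.2), the cost in total variation is $O((\xi^{2-\beta}\int_{E_1}|e_2|^2)^{1/2})$.

On $E_2\setminus E_1$, symmetry of $(\Xi,\Xi')$ lets us change the sign of the first coordinate instead. This gives the corresponding term with $e_1$.

On the remaining set $E_0$, switching amounts to exchanging the two driving laws. It suffices to bound the cost of replacing $\int e\,d\Xi$ by $\int e\,d\Xi'$ for $e=(e_1\pm e_2)1_{E_0}$, and to apply this bound twice. Here $\xi|e|\le1/2$. Following Lindeberg's replacement method, put $\Phi(v)=E\varphi(G+v)$ and differentiate
$$t\longmapsto E\Phi\Big(\int_0^te\,d\Xi'+\int_t^1e\,d\Xi\Big).$$
The derivative is an expectation of the difference of generators,
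$$\lambda\int\{\Phi(\cdot+\xi ze(t))-\Phi\}\,\nu(dz)-\frac a2\partial_{e(t)}^2\Phi.$$
By symmetry and (B.4), its Taylor terms cancel through order $2q+1$. By (B.2), the remainder is at most $4q^2\lambda2^{-q}=o(1)$. ∎

The next construction works even when every jump of asset 1 is visible. It randomizes the jump intensity at all dyadic scales down to the typical spacing of the jumps.

**Lemma B.3.** *Suppose $\tau=0$ or $\tau\ge n^{-1/2}$, and let $n^{-2}\le\xi\le h$. There are two priors on $\mathcal S_\beta$, under which $C=0$ and $C\le-\xi^{2-\beta}/6$ respectively, such that $d_{TV}\lessapprox\xi/h$ on the event of Lemma B.1(b).*

*Proof.* Put $\lambda=\xi^{-\beta}/2$. Choose $j_0$ with $\lambda\le2^{j_0}<2\lambda$, and set $q=j_0+1$. Let $\mathcal H$ consist of the constant $1$ and the Haar functions of levels $0\le j<j_0$, normalized to take values $\pm1$ on their supports. Let $\vartheta_H$, $H\in\mathcal H$, be independent with density $\rho(u)=\cos^2(\pi u/2)$ on $[-1,1]$. The scores $\varsigma_H=(\rho'/\rho)(\vartheta_H)$ are centered with variance $\pi^2$. Set
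$$\theta=q^{-1}\sum_{H\in\mathcal H}\vartheta_HH,\qquad\text{so that }|\theta|\le1.$$

Given $\theta$, let $N$ be a Poisson process with intensity $\lambda_t=\lambda\exp\theta(t)$. Put
$$M_t=\xi\Big(N_t-\int_0^t\lambda_u\,du\Big),\qquad a_t=\xi^2\lambda_t.$$
For $s\in[0,1]$ consider the model
$$b=0,\qquad L=(M,sM),\qquad c_t=\begin{pmatrix}1&-sa_t\\-sa_t&1-s^2a_t\end{pmatrix}.$$
Given $\theta$, it belongs to $\mathcal S_\beta$ for large $n$, and $C=-s\int a_t\,dt$. The two priors correspond to $s=0$ and $s=1$.

Put $e=e_1+se_2$. Given $(\theta,N)$, the vector $Y$ is Gaussian with mean $\int e\,dM$ and covariance
$$\mathrm{Id}-\int a_t\big\{s(e_1\otimes e_2+e_2\otimes e_1)+s^2e_2\otimes e_2\big\}dt\succeq\mathrm{Id}/2.$$
We apply (B.2) conditionally on $(\theta,N)$. Differentiating this mean and covariance in $s$ gives $\frac d{ds}E\varphi(Y)=\mathcal T(e_2)$, where
$$\mathcal T(v)=E\Big[\nabla\varphi(Y)\cdot\int v\,dM\Big]-E\int a_t\,\partial_{v(t)}\partial_{e(t)}\varphi(Y)\,dt.$$

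Write $e_2=e^\flat+e^\sharp$, with $e^\flat=\Pi_{j_0}e_2=\sum_Hu_HH$. By (B.1), (B.2) and Lemma B.1(b),
$$|\mathcal T(e^\sharp)|\lesssim\Big(\lambda\xi^2\int|e^\sharp|^2\Big)^{1/2}\lessapprox\xi/h.\tag{B.5}$$

For $e^\flat$ we integrate by parts in the prior. The derivative of the log-likelihood of $N$ with respect to $\vartheta_H$ is $(q\xi)^{-1}\int H\,dM$. Put $G_H=E[\partial_{u_H}\varphi(Y)\mid\theta,N]$. Since $\rho(\pm1)=0$,
$$E\Big[G_H\int H\,dM\Big]=-q\xi\,E[\partial_{\vartheta_H}G_H]-q\xi\,E[G_H\varsigma_H],$$
where the derivative keeps $N$ fixed.

The conditional mean of $Y$ has derivative $-(q\xi)^{-1}\int Ha_te\,dt$ in $\vartheta_H$. After summing over $H$, its contribution cancels the second term of $\mathcal T(e^\flat)$ exactly. The derivative of the covariance and the scores leave
$$\mathcal T(e^\flat)=\xi E\int a_t\,\partial_{e^\flat}\partial_{e_2}\Big(s\partial_{e_1}+\frac{s^2}2\partial_{e_2}\Big)\varphi(Y)\,dt-q\xi\,E\Big[\nabla\varphi(Y)\cdot\sum_Hu_H\varsigma_H\Big].$$
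By (B.1) and (B.2),
$$|\mathcal T(e^\flat)|\lesssim\xi\Big(\int|e^\flat|^2|e_2|^2\Big)^{1/2}+q\xi\Big(\sum_H|u_H|^2\Big)^{1/2}.$$
The integral is at most $\int|e_2|^4\lessapprox h^{-2}$ by the Schwarz and Jensen inequalities. At Haar level $j$, orthogonality gives
$$\sum_{H\text{ of level }j}|u_H|^2\le2^j\int|e_2-\Pi_je_2|^2\lessapprox h^{-2}.$$
The coefficient of the constant function satisfies the same bound. Hence $|\mathcal T(e^\flat)|\lessapprox\xi/h$. Add (B.5) and integrate over $s$. ∎

**Proof of Theorem 3.3.** An estimator whose error is less than half the separation of the targets yields a correct test between the hypotheses. The two error probabilities of any test sum to at least $1-d_{TV}$. For each $n$, it thus suffices to treat the largest of the four terms in (1.2). In (a) and (b), replace $\tau$ by zero if $\tau<n^{-1/2}$. This does not change $h$.

*(a) The term $h^{1/2}$.* Compare Brownian motions with unit variances and correlations $0$ and $a$. Differentiate in the correlation and use (B.1), (B.2) and Lemma B.1(b). This gives $d_{TV}\lesssim a(\int|e_2|^2)^{1/2}\lessapprox ah^{-1/2}$. Take $a=h^{1/2}/\log^\kappa n$ with $\kappa$ large.

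*(b) The term $h^{2-\beta}$.* Apply Lemma B.3 with $\xi=h/\log^\kappa n$ and $\kappa$ large.

*(c) The term $y^{2-\beta}$.* Apply Lemma B.2 with $\xi=y/\log^\kappa n$. For large $\kappa$, both $E_1$ and $E_2$ are empty by Lemma B.1(a).

*(d) The term $(m^2n)^{-(2-\beta)/(6-\beta)}$.* Take $\tau=0$, $\xi=(m^2n)^{-1/(6-\beta)}/\log n$ and $d=16\xi^2$. Then $E_l$ is the union of the gaps of asset $l$ shorter than $d$. We have $P(t\in E_1)\le(md)^2$ for $t>d$, and $P(t\in E_1)\le md$ for $t\le d$. Also
$$\int_0^1|e_2|^2=N_2([0,1]),\qquad\int_0^d|e_2|^2\le1+N_2([0,d]).$$
The same statements hold with the assets exchanged. Independence of the sampling processes and $m\ge n$ give
$$E\Big[\int_{E_1}|e_2|^2+\int_{E_2}|e_1|^2\Big]\lesssim1+m^2nd^2.$$
By Lemma B.2, the expected conditional distance is at most a constant times $(\xi^{2-\beta}+m^2n\xi^{6-\beta})^{1/2}+o(1)$, which tends to zero. ∎

**Proof of Proposition 4.1.** Define $e_1,e_2$ using only the retained observations. Each refresh interval contains one retained tick of each asset. An interval $H$ therefore contains at most $2+N_2(H)$ retained ticks of either asset. Inequality (B.3) with $\ell=h$ gives $\sup_t|e_l(t)|\lessapprox h^{-1/2}$ for both assets. Lemma B.2 holds for any fixed sampling times. Apply it with $\xi=h^{1/2}/\log^\kappa n$, for which $E_1$ and $E_2$ are empty when $\kappa$ is large. ∎

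## References

1. Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2011). Multivariate realised kernels. *J. Econometrics* 162.
2. Bibinger, M. (2011). Efficient covariance estimation for asynchronous noisy high-frequency data. *Scand. J. Stat.* 38.
3. Bibinger, M. and Vetter, M. (2015). Estimating the quadratic covariation of an asynchronously observed semimartingale with jumps. *Ann. Inst. Statist. Math.* 67.
4. Bull, A. D. (2014). Estimating time-changes in noisy Lévy models. *Ann. Statist.* 42.
5. Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.
6. Christensen, K., Kinnebrock, S. and Podolskij, M. (2010). Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data. *J. Econometrics* 159.
7. Christensen, K., Podolskij, M. and Vetter, M. (2013). On covariation estimation for multivariate continuous Itô semimartingales with noise in non-synchronous observation schemes. *J. Multivariate Anal.* 120.
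8. Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
9. Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
10. Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11.
11. Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47.
12. Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4.
13. Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42.
14. Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42.
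15. Koike, Y. (2013). Estimation of integrated covariances in the simultaneous presence of nonsynchronicity, microstructure noise and jumps. arXiv:1302.5202.
16. Li, J., Todorov, V., Tauchen, G. and Chen, R. (2017). Mixed-scale jump regressions with bootstrap inference. *J. Econometrics* 201.
17. Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.
18. Mancini, C. (2017). Truncated realized covariance when prices have infinite variation jumps. *Stochastic Process. Appl.* 127.
19. Mancini, C. and Gobbi, F. (2012). Identifying the Brownian covariation from the co-jumps given discrete observations. *Econometric Theory* 28.
20. Papagiannouli, K. (2020). Minimax rates for the covariance estimation of multi-dimensional Lévy processes with high-frequency data. *Electron. J. Stat.* 14.
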